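\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\ep}{\varepsilon}

\begin{document}
\title{The Number of Mass Points in Constant Envelope Signaling over Nearly Isotropic $2\times2$ Channels, for Almost Every Radius}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A real $2\times2$ Gaussian channel with gains $\lambda>1$ and $1$ is considered, whose input is confined to a circle of radius $R$. For every $R$, it is shown that the support of the capacity-achieving input has at least a constant times $(\lambda-1)^{-1/2}$ points as $\lambda\downarrow1$. A matching upper bound is proved for every sufficiently small $R$, and for all other $R$ outside a set of zero logarithmic capacity, hence of zero measure. For these radii and $\lambda$ close to one, the optimal input is therefore a finite constellation of size $\Theta((\lambda-1)^{-1/2})$. For those of the radii that do not exceed $\sqrt2$, the same law holds under a peak power constraint, which answers a question of Dytso, Barletta and Kramer in these cases. The argument does not use the earlier finiteness theorems for this channel, in whose proofs a gap is pointed out.
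\end{abstract}

\section{Introduction}
Smith \cite{Smith} proved that the optimal input of the amplitude-limited scalar Gaussian channel has finitely many mass points. For the quadrature channel, Shamai and Bar-David \cite{SB} obtained finitely many circles, and \cite{RCvec} extended this to MIMO channels with the identity matrix. If the input of the isotropic planar channel is confined to one circle, a uniform phase is optimal \cite{Wyner}. Counting the mass points came much later. For the scalar channel with amplitude $A$, the bound $O(A^2)$ was proved in \cite{DYPS}, superlinear lower bounds were given in \cite{WBD,FBD}, and the count was shown in \cite{Li,Fan} to be asymptotic to a constant times $A^{4/3}$.

Much less is known for unequal gains. The main theorem of Rassouli and Clerckx \cite{RC} states that, for the matrix $\mathrm{diag}\{\lambda,1\}$ with $\lambda>1$, the optimal constant envelope input has finitely many mass points. Dytso, Barletta and Kramer \cite{DBK} state the same under a small peak power constraint. They note that the number of points must diverge as the two gains approach each other, and pose the rate as an open problem \cite[Sec.~IV]{DBK}. We know of no earlier upper or lower bound on this rate. Here it is shown to be at least $(\lambda-1)^{-1/2}$ for every radius. It is exactly of this order for all small radii and for almost all others.

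The lower bound is obtained by building a smooth input that nearly satisfies the optimality conditions and comparing trigonometric moments. This last step is in the spirit of \cite{WBD,FBD}. The upper bound counts zeros of the optimality function, as in \cite{DYPS}. On a closed curve, however, that function could be constant, and most of the work lies in showing that one of its Fourier coefficients is not too small. The question is reduced to whether a recursively defined power series fails to be entire. Both the reduction and the study of this series use the behavior of a power series near a point of maximum modulus, an idea taken from Wiman--Valiron theory \cite{Hayman}.

Section \ref{sm} sets up the model and the series. The theorem is stated in Section \ref{mr} and proved in Section \ref{pf}. Section \ref{ab} draws two consequences, and Section \ref{cc} concludes.

\section{System model}\label{sm}
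The channel is
\[
\mathbf Y=\mathbf H\mathbf x(\Theta)+\mathbf W,\qquad \mathbf H=\mathrm{diag}\{\lambda,1\},\qquad \mathbf x(\theta)=R[\cos\theta,\ \sin\theta]^T,
\]
where $\lambda>1$ and $\mathbf W\sim N(\mathbf 0,\mathbf I_2)$ is independent of $\Theta$. For a law $\mu$ of $\Theta$, let $f_\mu$ be the output pdf and $I(\mu)$ the mutual information. Let $\mathsf D(\theta;\mu)$ be the relative entropy of $N(\mathbf H\mathbf x(\theta),\mathbf I_2)$ with respect to $f_\mu$. By the standard convexity argument \cite{Smith,CHK,RC}, $I$ has a unique maximizer $\mu^*$, and
\begin{equation}\label{kkt}
\mathsf D(\theta;\mu^*)\le I(\mu^*)\quad\text{for all }\theta,\text{ with equality on the support of }\mu^*.
\end{equation}
By uniqueness, $\mu^*$ is invariant under $\theta\mapsto-\theta$ and $\theta\mapsto\theta+\pi$. Only laws with these symmetries are considered. Let $N(R,\lambda)\le\infty$ be the cardinality of the support of $\mu^*$.

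Define the parameters and output coordinates
\[
\ep=\frac{\lambda^2-1}{2(\lambda^2+1)},\quad \alpha=\frac{R\lambda}{\sqrt{1+\lambda^2}},\quad \lambda y_1+iy_2=\frac{2\alpha}{R}\sqrt t\,e^{i\psi},\quad u=\sqrt{\ep t}\,e^{i\psi},\quad v=\frac{\ep t}{u}.
\]
Then $\|\mathbf y\|^2/2=t-u^2-v^2$ and $\mathbf y^T\mathbf H\mathbf x(\theta)=2\alpha\sqrt t\cos(\psi-\theta)$. Let $\tilde\mu$ be the probability law proportional to $e^{-\|\mathbf H\mathbf x\|^2/2}\mu$, and let $q_j=\int\cos j\theta\,d\tilde\mu$. With $Z_\mu=\frac1{2\pi}\int e^{-\|\mathbf H\mathbf x\|^2/2}d\mu$,
\[
f_\mu=Z_\mu e^{-t+u^2+v^2}g,\qquad g=\int e^{2\alpha\sqrt t\cos(\psi-\theta)}d\tilde\mu(\theta).
\]
Let $B_j(x)=\sum_{l\ge0}x^l/(l!\,(j+1)\cdots(j+l))$, so that the modified Bessel function is $I_j(2\sqrt x)=x^{j/2}B_j(x)/j!$. Put
\[
a_j=\frac{q_j\alpha^j}{j!\,\ep^{j/2}},\quad b_j(t)=\frac{B_j(\alpha^2t)}{B_0(\alpha^2t)},\quad G(u)=1+\sum_{j\ge1}a_ju^j,\quad A(u,t)=\sum_{j\ge1}a_jb_j(t)u^j .
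\]
The $a_j$ with odd $j$ vanish, and the Fourier expansion of $g$ reads
\begin{equation}\label{g}
g=B_0(\alpha^2t)\,\bigl(1+A(u,t)+A(v,t)\bigr).
\end{equation}
For a constant $\gamma$ and $m\ge0$, define
\begin{equation}\label{E}
\Phi=e^{u^2+v^2}(\ln g-t+u^2+v^2+\gamma),\quad \pi_m(t)=\frac{t^me^{-t}}{m!}B_m(\alpha^2t),\quad E_m=\int_0^\infty\pi_m(t)\,[u^m]\Phi\,dt,
\end{equation}
where $[u^m]$ is the Laurent coefficient on $|u|=\sqrt{\ep t}$. Integrating $\Phi$ against $e^{2\alpha\sqrt t\cos(\psi-\theta)}dt\,d\psi/2\pi$ gives
\begin{equation}\label{Xi}
\Xi(\theta):=\sum_{m\in\mathbb Z}(\alpha\sqrt\ep)^{|m|}E_{|m|}e^{im\theta}=\frac{1+\lambda^2}{2\lambda}\,e^{\|\mathbf H\mathbf x(\theta)\|^2/2}\bigl(\gamma-\ln(2\pi eZ_\mu)-\mathsf D(\theta;\mu)\bigr).
\end{equation}
For $\mu^*$ we take $\gamma=I(\mu^*)+\ln(2\pi eZ_{\mu^*})$. Then $\Xi\ge0$, and $\Xi=0$ on the support, by (\ref{kkt}).

Formulas (\ref{g}) and (\ref{E}) also make sense for $\ep=0$. In that case $v=0$, the $a_j$ with even $j$ are free, and $[u^m]$ is a Taylor coefficient. The equation $E_0=0$ determines $\gamma$. For $m\ge1$, $E_m$ equals $d_ma_m$ plus a polynomial in $a_1,\dots,a_{m-1}$, where $d_m=\int\pi_mb_m\,dt>0$. Hence the system $E_m=0$, $m\ge0$, has a unique solution $(a_j(\alpha))$. Its series is denoted by $G_\alpha$.

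\section{Main results}\label{mr}
Let $\mathcal E$ be the set of $R>0$ for which $G_{R/\sqrt2}$ has infinite radius of convergence.

\begin{theorem}
For every $R_*>0$ there are $c,C,\eta>0$ such that (a) and (b) hold whenever $|R-R_*|<\eta$ and $1<\lambda<1+\eta$.
\begin{itemize}
\item[(a)] $N(R,\lambda)\ge c/\sqrt{\lambda-1}$. Moreover, every arc of length $C\sqrt{\lambda-1}$ meets the support of $\mu^*$, and no point has probability above $C\sqrt{\lambda-1}$.
\item[(b)] If $R_*\notin\mathcal E$, the support is finite and $N(R,\lambda)\le C/\sqrt{\lambda-1}$.
\item[(c)] The set $\mathcal E$ is disjoint from some interval $(0,R_0]$ and has zero logarithmic capacity. In particular, it has Lebesgue measure zero and Hausdorff dimension zero.
\end{itemize}
\end{theorem}

The finiteness statements of \cite{RC,DBK} are not used, because their proofs appear to be incomplete. Both rest on a linear growth bound for the analytic continuation of the Gaussian average of $\ln g$. In \cite{RC} this is the estimate $|I|\le O(x)$, which is derived without using optimality. In \cite{DBK} it is Lemma 6. Take two antipodal points, on the minor axis in the first case and on the major axis in the second. The quantity in question is then $e^{\tau^2/2}$ times the Fourier transform of $(2\pi)^{-1/2}e^{-y^2/2}\ln\cosh(ay)$ at $\tau$, for some $a>0$. A bound $O(\tau)$ would force $\ln\cosh$ to be entire, which it is not. This does not refute the finiteness statements themselves. Part (b) proves them in its own range, and nothing is claimed here for $\lambda$ away from one.

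\section{Proof of the theorem}\label{pf}
Propositions \ref{bes}--\ref{opt} bound the coefficients of $\mu^*$ and give (a). Proposition \ref{key} produces a large $E_m$ and gives (b). Propositions \ref{low}--\ref{pol} give (c). The positive constants $c,C$ may change from line to line, and subsequences are taken without relabeling.

\begin{proposition}\label{bes}
Let $\ell_j=xB_j'(x)/B_j(x)$ and $\bar\ell_j=\frac12(\sqrt{j^2+4x}-j)$.
\begin{itemize}
\item[(a)] For $x>0$ and $j\ge0$, $\bar\ell_{j+1}\le\ell_j\le\bar\ell_j$. For integer $j$, $b_j(t)$ is nonincreasing in $j$ and in $t$, and $b_j(t)\le\min\{1,j!(\alpha\sqrt t)^{-j}\}$.
\item[(b)] For complex $j,x$ with $\Re j\ge1$ and $|x|\le(\Re j)^2/10$, $\ell_j$ is holomorphic, $|\ell_j|\le2|x|/\Re j$, and $\ell_j=\bar\ell_j+O(1)$.
\item[(c)] For $|\arg x|\le1$, $\ln B_0=2\sqrt x-\frac14\ln(1+x)+O(1)$ and $|B_j|\le C|B_0|$ for all $j\ge1$. Each ratio $B_j/B_0$ tends to $0$ as $x\to\infty$ in this sector.
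\item[(d)] For $\Re j\ge0$, $\ln|B_j(x)|\le\min\{2\sqrt{|x|},|x|/(1+\Re j)\}$. If $\ep=0$ and $x=\alpha^2t$, then
\begin{equation}\label{int}
g=G(u)+x\int_0^1G(\tau u)B_1(x(1-\tau))\,d\tau .
\end{equation}
\end{itemize}
\end{proposition}
\begin{proof}
The two inequalities in (a) are the bounds of Amos \cite{Amos} for $I_{j+1}/I_j$. The rest of (a) follows from them and from $I_j\le I_0$. For (b), iterate $\ell_j=x/(j+1+\ell_{j+1})$ downward from large $j$. It is a contraction of the disc of radius $2|x|/\Re j$, and $\bar\ell_j=x/(j+\bar\ell_j)$. Part (c) follows from the classical asymptotics of $I_j$ and from $B_j(x)=j\int_0^1(1-\tau)^{j-1}B_0(\tau x)d\tau$. Part (d) is checked term by term.
\end{proof}

Call the data $(\alpha,\ep,\gamma,(a_j))$ \emph{$K$-bounded}, where $K\ge1$, if $0<\alpha\le K$, $|\gamma|\le K$ and $|a_j|\le K^j$, and if either $\ep=0$ or the $a_j$ come from an input law with $\ep\le1/10$.

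\begin{proposition}\label{crude}
For $K$-bounded data, $\pi_m(t)\,|[u^m]\Phi|\le C^{m+1}t^me^{-t/2}/m!$ with $C=C(K)$. Hence $|E_m|\le C^{m+1}$. Also, for each $\eta>0$ there is $\delta>0$ such that $t\notin[\delta m,m/\delta]$ contributes at most $\eta^m$ to $E_m$, for all $m\ge1$.
\end{proposition}
\begin{proof}
We have $|A|\le1/4$ for $|u|\le r_0=1/(5K)$. If $\ep t\le r_0^2$, apply Cauchy's estimate on $|u|=r_0$. Otherwise apply it on $|u|=\sqrt{\ep t}$, where $|\ln g|\le2\alpha\sqrt t$ and $|u^2+v^2|\le t/5$. In both cases $|[u^m]\Phi|\le Cr_0^{-m}e^{t/4}$. Finally, $B_m(\alpha^2t)\le Ce^{t/4}$.
\end{proof}

\begin{proposition}\label{rec}
(a) The $a_j(\alpha)$ are holomorphic in a complex neighborhood of any compact interval of $(0,\infty)$, and $|a_j(\alpha)|\le K^j$ there for some $K$. Such a bound also holds uniformly for $0<\alpha\le1$.

(b) For $\alpha$ in a compact subset of $(0,\infty)$ and small $\ep>0$, there is an input law with $K$-bounded data and $E_0=\dots=E_M=0$, where $M\ge c/\sqrt\ep$.
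\end{proposition}
\begin{proof}
By Proposition \ref{bes}(c), $|B_0(\alpha^2m)/B_0(\alpha^2t)|^{\pm1}\le e^{C|\sqrt t-\sqrt m|}$. For bounded real $\alpha$, positivity of the integrand gives $d_mB_0(\alpha^2m)\ge c$. For complex $\alpha$ near a compact interval, the substitution $t=m+s\sqrt m$ gives, uniformly,
\[
d_mB_0(\alpha^2m)\to\frac1{\sqrt{2\pi}}\int e^{-s^2/2+2\alpha^2-\alpha s}ds\ne0 .
\]
So the lower bound persists, in modulus, in a thin neighborhood. With Proposition \ref{bes}(c),(d) we get, for $m\ge1$,
\begin{equation}\label{three}
|b_j|\le C,\qquad \int|\pi_mb_j|\,dt\le C|d_m|\quad(j\ge m/2),\qquad \int(1+t)|\pi_m|\,dt\le e^{C\sqrt m}|d_m| .
\end{equation}

Let $w_j=e^{\kappa\sqrt j}$ and $\|a\|=\sum_{j=1}^Mw_jr^j|a_j|$. Consider the ball $\|a\|\le\eta$ of sequences supported on the even $j\le M$. If $\ep=0$, $M$ is arbitrary. If $\ep>0$, let $M=\lfloor\alpha r/(2\sqrt\ep)\rfloor$. Then $|q_j|\le\eta2^{-j}$, so every real point of the ball comes from an input law. Choose $\gamma$ so that $E_0=0$. It is continuous in $a$, and bounded independently of $r$ and $\eta$. We show that $a\mapsto(a_m-E_m/d_m)_{m\le M}$ maps the ball into itself.

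For $\ep t\le r^2$, expand $\Phi$ into monomials in the factors $a_jb_ju^j$, $a_jb_jv^j$, $u^2$, $v^2$ and $\ln B_0-t+\gamma$. The last factor occurs at most once, and never together with an $a_j$. In a monomial contributing to $[u^m]$, the degrees $j_1,j_2,\dots$ of the factors in $u$ sum to at least $m$. Hence $w_m\le\prod w_{j_i}$.

If some factor $a_jb_ju^j$ has $j\ge m/2$, use the first two bounds in (\ref{three}). Otherwise use the first and the third. In the latter case $\sum\sqrt{j_i}\ge\sqrt{2m}$ for $m\ge4$, so $w_me^{C\sqrt m}\le C\prod w_{j_i}$ once $\kappa$ is large. Also $|v|\le r$ on $|u|=r$. Apart from $a_mb_mu^m$, every contributing monomial contains two $a_j$, or $u^2$, or $v^2$. Summing gives, for small $\eta$ and $r$,
\[
\sum_{m=1}^Mw_mr^m|a_m-E_m/d_m|\le C(\eta^2+r^2)+o(1).
\]
Here $o(1)$ accounts for $t>r^2/\ep$. By Proposition \ref{crude} it is at most $C_r^Me^{-r^2/(4\ep)}$, and it is absent if $\ep=0$. Choose $\eta$ and then $r$ so that $C(\eta^2+r^2)\le\eta/2$. Brouwer's theorem gives a fixed point, which proves (b). For $\ep=0$ the fixed point is the solution of the triangular system, which proves (a).
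\end{proof}

\begin{proposition}\label{opt}
For $R$ in a compact subset of $(0,\infty)$ and small $\ep$, the data of $\mu^*$ are $K$-bounded with a fixed $K$. If $\ep\to0$ and $\alpha\to\alpha_*>0$, then $a_j\to a_j(\alpha_*)$ for each $j$.
\end{proposition}
\begin{proof}
Let $\mu'$, with coefficients $a_j'$, be the law of Proposition \ref{rec}(b). By (\ref{Xi}) and Proposition \ref{crude}, $\mathsf D(\cdot\,;\mu')$ is within $\delta=C(C\sqrt\ep)^M$ of a constant. Since
\[
\int\mathsf D(\theta;\mu')\,d\mu^*-D(f_{\mu^*}\|f_{\mu'})=I(\mu^*)\ge I(\mu')=\int\mathsf D(\theta;\mu')\,d\mu',
\]
Pinsker's inequality gives $\|f_{\mu^*}-f_{\mu'}\|_1\le2\sqrt\delta$. Integrate the difference against $e^{\|\mathbf y\|^2/2}\cos j\psi$ over $1\le t\le2$, where $I_j(2\alpha\sqrt t)\ge\alpha^j/j!$. The case $j=0$ gives $|Z_{\mu^*}-Z_{\mu'}|\le C\sqrt\delta$. The other cases then give $|a_j-a_j'|\le C\sqrt\delta\,\ep^{-j/2}$, which tends to zero uniformly for $j\le M/4$. For $j>M/4$ it suffices to use $|q_j|\le1$, which gives
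\begin{equation}\label{triv}
|a_j|\le\bigl(e\alpha/(j\sqrt\ep)\bigr)^j .
\end{equation}
Finally, by dominated convergence, every limit point of $(a_j')$ solves the system with $\ep=0$.
\end{proof}

\begin{proof}[Proof of part (a)]
By Proposition \ref{opt}, $|q_j|\le8^{-j}$ for $j\le n=\lfloor\alpha/(8K\sqrt\ep)\rfloor$. So every nonnegative trigonometric polynomial $p$ of degree at most $n$ and mean $\bar p$ satisfies
\[
\tfrac57\bar p\le\int p\,d\tilde\mu^*\le\tfrac97\bar p .
\]
If the support had at most $n$ points $\theta_i$, this would fail for $p=\prod(1-\cos(\theta-\theta_i))$. A translate of the Fej\'er kernel shows that every atom is $O(1/n)$. Now let $p$ be the square of the Fej\'er kernel of degree $\lfloor(n-1)/2\rfloor$, centered at $\theta_0$. The mean of $(1-\cos(\theta-\theta_0))p$ is $O(\bar p/n^2)$, so a support point lies within $O(1/n)$ of $\theta_0$. Since $d\mu^*/d\tilde\mu^*$ is bounded above and below and $\ep\sim(\lambda-1)/2$, part (a) follows.
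\end{proof}

The next proposition says that if $A$ rises steeply across a circle, then some $E_m$ is not small.

\begin{proposition}\label{key}
For each $K$ there are $c_0,C_0>0$ with the following property. Let the data be $K$-bounded with $G$ entire. Let $0<r\le K$ and $\alpha^2t_1\ge C_0$, and assume that
\begin{align}
|A(u,t)|&\le1/2\quad\text{for all }|u|\le r,\ t\ge t_1,\label{H1}\\
|A(u,C_0t_1)|&\ge1\quad\text{for some }|u|\le re^{c_0\alpha^2}.\label{H2}
\end{align}
Then there is $t_0\ge t_1$ such that
\begin{itemize}
\item[(i)] $|a_j|\ge C_0^{-j}$ for some $j\ge t_0/(\alpha\sqrt{t_1})$;
\item[(ii)] if $\ep t_0\le c_0$, then $|E_m|\ge C_0^{-m}$ for some $m\in[t_0/2,2t_0]$.
\end{itemize}
\end{proposition}
\begin{proof}
\emph{Step 1: choice of $t_0$.} Let $K_1=3Ke^{2K^2}$. By Proposition \ref{crude}, fix $\delta\le1/2$ such that $t\notin[\delta t_0,t_0/\delta]$ contributes at most $(2K_1)^{-m}$ to $E_m$ whenever $m\in[t_0/2,2t_0]$. For a small $c_1\le1/4$, put
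\[
k=\lfloor c_1\alpha\sqrt{t_1}\rfloor,\qquad h(t)=-\ln(1+2k\alpha/\sqrt t).
\]
Take $C_0\ge\max\{4/c_1^2,4/\delta,2K_1\}$, so that $k\ge2$. Let $\rho(t)$ be the radius at which the maximum modulus of $A(\cdot,t)$ equals $1-1/k$. It is continuous, and it tends to infinity because $G$ is entire. Let $t_0$ minimize $\ln\rho-h$ on $[t_1,\infty)$.

On $[t_1,t_1/\delta]$ this function is at least $\ln r-h(t_1/\delta)$, by (\ref{H1}). At $C_0t_1$ it is at most $\ln r+c_0\alpha^2-h(4t_1/\delta)$, by (\ref{H2}). Since $h(4t_1/\delta)-h(t_1/\delta)\ge cc_1\alpha^2$, we get $t_0>t_1/\delta$ if $c_0$ is small. Put $\bar\rho(t)=\rho(t_0)e^{h(t)-h(t_0)}$. Then
\begin{equation}\label{bar}
K_1^{-1}\le\bar\rho(t)\le K_1,\qquad |A(u,t)|\le1-1/k\qquad(t\ge\delta t_0,\ |u|\le\bar\rho(t)),
\end{equation}
and the last bound is attained at $t=t_0$, $u=\bar\rho(t_0)e^{i\varphi_0}$ for some $\varphi_0$.

Let $L=2\alpha\sqrt{t_0}$. We may take $c_1$, and then $c_0$ and $1/C_0$, as small as we wish. It therefore suffices to prove the conclusions eventually along any sequence with $L\to\infty$ and $k/L\to0$, and, for (ii), with $\ep t_0\to0$.

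\emph{Step 2: the local form of $A$.} Define
\[
m(t)=\frac1{1/t-h'(t)}=t\,\frac{\sqrt t+2k\alpha}{\sqrt t+k\alpha},\qquad \nu=\frac{m(t_0)}k,\qquad\sigma=\frac\nu{\sqrt L}.
\]
Since $k\alpha/\sqrt{t_0}\to0$, we have $k\nu\sim t_0$, $m'(t_0)\to1$, $\nu/L\to\infty$ and $t_0h'(t_0)\sim L/(2\nu)$. For real $j\ge0$ let $e_j(t)=b_j(t)\bar\rho(t)^j$. By Proposition \ref{bes},
\begin{equation}\label{rate}
t\,\partial_t\ln e_j=\Gamma(j,t)+O(1),\qquad\Gamma(j,t)=\bar\ell_j(\alpha^2t)-\alpha\sqrt t+jth'(t).
\end{equation}
The function $\Gamma$ is convex in $j$ and vanishes at $j=0$. It also vanishes at $j=m(t)/k$, where $\bar\ell_j=k\alpha^2\sqrt t/(\sqrt t+k\alpha)$. Set
\[
V(p,y)=e^{-i\nu p/\sigma}A(u,t),\qquad t=t_0(1+y/\sqrt L),\qquad u=\bar\rho(t)e^{i(\varphi_0+p/\sigma)} .
\]
We claim that, for $p\in\mathbb R$ and $y$ in any fixed interval $[-y_0,y_0]$, the derivatives of $V$ up to order four are bounded, and
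\begin{equation}\label{tr}
\partial_yV=-i\beta_1\partial_pV-\beta_2yV+O(L^{-1/2})
\end{equation}
with real constants $\beta_1,\beta_2\to1/2$.

We use an elementary fact. If $\Lambda$ is supported in an interval of length $l$ and $|\Lambda|+l|\Lambda'|\le\eta$, then its Fourier transform has $L^1$ norm $O(\eta)$. So multiplying the $j$th coefficient of a Fourier series by $\Lambda(j)$ has norm $O(\eta)$ on $L^\infty$. Split the series for $V$ by a smooth partition of unity into the ranges $j\le2J$, $J\le j\le\nu/2$ and $j\ge\nu/4$. Here $J=C_1L$ with $C_1$ large.

\emph{First range.} Convexity, with the values at $j=0,L,\nu/2$, gives $\Gamma\le-c\min\{j,L\}$ for $j\le\nu/2$ and $|t/t_0-1|\le0.1$. By (\ref{bar}), $|a_je_j(0.9t_0)|\le1$. So (\ref{rate}) gives $|a_je_j(t)|\le Ce^{-c\sqrt L}$ for $\sqrt L\le j\le2J$. For $2\le j\le\sqrt L$, Proposition \ref{bes}(a) gives $|a_je_j|\le(Cj/L)^j$. The absolute sum is thus $O(L^{-2})$. Each derivative in $p$ or $y$ costs a factor $O(\sqrt L)$, because $x^nB_j^{(n)}/B_j=\ell_j\cdots\ell_{j+n-1}\le x^{n/2}$.

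\emph{Second range.} Let $t'$ correspond to $-y_0-1$, and let $d=y+y_0+1\ge1$. This part is obtained from the series at $t'$, which is bounded by (\ref{bar}), by applying two multipliers. The first is $e^{j(h(t)-h(t'))}B_0(\alpha^2t')/B_0(\alpha^2t)$, cut off to $|j|\le\nu/2$. Its norm is at most $e^{-d\sqrt L/5}$. The second is $B_j(\alpha^2t)/B_j(\alpha^2t')$, cut off to $j\ge J$. By Proposition \ref{bes}(b), its difference from the cutoff has norm at most $C2^{-n}e^{Cd\sqrt L/C_1}$ on the dyadic block $j\asymp2^nJ$. For large $C_1$ this part is therefore $O(e^{-c\sqrt L})$. Derivatives cost only powers of $L$.

\emph{Third range.} Put $s=(j-\nu)/\sigma$ and $Q(s,y)=\partial_y\ln e_j$. Here the error term in (\ref{rate}) is holomorphic in $j$ and $t$, so Cauchy's estimates apply to it. Also $\partial_j\Gamma=(1+o(1))L/(2\nu)$ throughout the range. Hence $Q=(\frac12+o(1))s+O(1)$ and $\partial_sQ=O(1)$, and the further derivatives of $Q$ are $O(1+|s|)$. Taylor expansion of $\Gamma$ at $(\nu,t_0)$ gives
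\[
Q=\beta_1s-\beta_2y+O\bigl((1+s^2)L^{-1/2}\bigr),
\]
with the same bound for the $s$-derivative of the error. Cut the range smoothly into blocks $|s-n|\le1$, $n\in\mathbb Z$. Block $n$ is obtained from the bounded series at $y+\operatorname{sgn}n$ by the multiplier $\exp(-\int_y^{y+\operatorname{sgn}n}Q)$ times the cutoff. It is therefore $O(e^{-|n|/3})$, and derivatives cost powers of $1+|n|$. Since $-i\partial_p$ acts as multiplication by $s$, summing over $n$ proves the claim.

The first two ranges contribute $o(1)$, while $|V(0,0)|\ge1/2$. Hence $\sum_{j\ge\nu/4}|a_j|K_1^j\ge1/4$. So $|a_j|\ge(2K_1)^{-j}$ for some $j\ge\nu/4\ge t_0/(4k)$, which proves (i).

\emph{Step 3: powers of $V$.} Now let $\ep t_0\to0$. For $t\in[\delta t_0,t_0/\delta]$ and $|u|\ge\sqrt{\ep t}$ we have $v\to0$, so $A(v,t)=O(b_2(t))=O(L^{-2})$. Thus $[u^m]\Phi$ can be computed on $|u|=\bar\rho(t)$. Redefine $V$ with $A(u,t)+A(v,t)$ in place of $A(u,t)$. The new term obeys the bounds of the first range. So the claim remains true, and $|V|\le1-1/(2k)$.

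The function $1-|V|^2$ is nonnegative and has bounded second derivatives. Hence $\Re(\bar V\partial_pV)$ and $\Re(\bar V\partial_yV)$ are $O(\sqrt{1-|V|})$. By (\ref{tr}), the latter controls $\Im(\bar V\partial_pV)$. Therefore
\[
|\nabla V|\le C\bigl(\sqrt{1-|V|}+|y|+L^{-1/2}\bigr).
\]
Put $V_n(P,Y)=V(P/\sqrt k,Y/\sqrt k)^n$. In a derivative of $V_n$, each first derivative of $V$ contributes at most $C(n/k)(\sqrt{k(1-|V|)}+1+|Y|)$. Each higher derivative contributes at most $Cn/k$, and the remaining power of $V$ is $O(e^{-n(1-|V|)})$. Since $1-|V|\ge1/(2k)$, the derivatives of $V_n$ up to order four are $O((1+|Y|)^4)$, uniformly in $n$.

Along a subsequence, $V_k$ and its first derivatives converge locally uniformly. The limit satisfies $|V_\infty|\le1$ and $|V_\infty(0,0)|\ge1/4$. By (\ref{tr}) and $k/L\to0$, it solves $2\partial_YV_\infty=(-i\partial_P-Y)V_\infty$. Hence
\begin{equation}\label{ent}
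V_\infty(P,Y)=e^{-Y^2/4}f(Y/2+iP),\qquad f\text{ entire},\quad f(0)\neq0 .
\end{equation}

\emph{Step 4: the $k$th power does not cancel.} Suppose that $|E_m|<(2K_1)^{-m}$ for all $m\in[t_0/2,2t_0]$. Let $\Delta=\sigma\sqrt k\sim t_0/\sqrt{kL}$, and consider the integers $m=k\nu+\Delta Y_m$ with $Y_m$ bounded. The function $(t/\bar\rho(t))^me^{-t}$ is log-concave. Its maximum is at the point $\hat t$ where $m(\hat t)=m$. Let $W_m$ be this maximum times $\sqrt m/m!$, so that $W_m\ge cK_1^{-m}$. Substitute
\[
t=\hat t+s\sqrt m,\qquad\pi_m(t)\bar\rho(t)^{-m}dt=W_m\,w(m,s)\,ds .
\]
For $|s|\le t_0^{1/10}$, Taylor's formula shows that $w$, $\Delta\partial_mw$ and $\Delta^2\partial_m^2w$ are $O(e^{-s^2/4})$. For fixed $s$, $w=e^{\alpha^2-s^2/2}+o(1)$. In this range $y$ stays bounded and $Y=Y_m+o(1+|s|)$, with $\Delta\partial_mY$ and $\Delta^2\partial_m^2Y$ bounded.

Three parts of $E_m/W_m$ are smaller than any power of $1/t_0$. The first is $t\notin[\delta t_0,t_0/\delta]$, by the choice of $\delta$. The second is the part of $\Phi$ other than $e^{u^2+v^2}\ln(1+A(u,t)+A(v,t))$, by Cauchy's estimate on $|u|=2K_1$. The third is $|s|>t_0^{1/10}$, by log-concavity. In what remains, expand the logarithm. Multiply by $2\pi k\chi(Y_m)e^{im\varphi_0}$, where $\chi\in C_c^\infty(\mathbb R)$, and sum over $m$. This gives
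\[
\sum_{n\ge1}(-1)^{n+1}\frac knT_n\to0,\qquad T_n=\frac1\Delta\sum_m\chi(Y_m)\int w\int_{-\pi\Delta}^{\pi\Delta}e^{i(l_n-Y_m)P}e^{u^2+v^2}V_n(P,Y)\,dP\,ds,
\]
where $l_n=(n-k)\sqrt{L/k}$.

Two summations by parts in $m$ give a factor $O((1+P^2)^{-1})$. For $n\ne k$, first integrate by parts twice in $P$. There are no boundary terms, because the integrand is periodic. So $T_n=O(l_n^{-2})$, and the terms with $n\neq k$ sum to $O(k/L)$. Hence $T_k\to0$, and dominated convergence gives
\[
\int\!\!\int\chi(Y)e^{-iYP}V_\infty(P,Y)\,dY\,dP=0 .
\]
By (\ref{ent}), the integrand is $\chi(Y)e^{Y^2/4}e^{-Yz}f(z)$ with $z=Y/2+iP$. Insert a factor $e^{\eta z^2}$, move the line to $\Re z=0$, and let $\eta\downarrow0$. Since $\chi$ is arbitrary, the Fourier transform of the bounded function $f(iP)$ vanishes. This contradicts $f(0)\ne0$.
\end{proof}

\begin{proof}[Proof of part (b)]
Suppose that $N\sqrt\ep\to\infty$ along a sequence with $\ep\to0$ and $R\to R_*\notin\mathcal E$. The series $G$ of $\mu^*$ are entire by (\ref{triv}). Along a subsequence there is $r_*$ such that $\max_{|u|\le r}|G|$ stays bounded for $r<r_*$ and tends to infinity for $r>r_*$. Proposition \ref{opt} gives $r_*>0$. It also gives $r_*<\infty$, since $G_{R_*/\sqrt2}$ is not entire.

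Enlarge $K$ so that $K\ge r_*$, and fix $r<r_*$ with $re^{c_0R_*^2/2}>r_*$. The sums $\sum|a_j|r^j$ are bounded and $b_j(t)\le b_2(t)\to0$ for $j\ge2$. So (\ref{H1}) holds with a fixed large $t_1$. Since $b_j(C_0t_1)\ge1/B_0(\alpha^2C_0t_1)$, failure of (\ref{H2}) would keep $G$ bounded on a disc of radius greater than $r_*$. Thus Proposition \ref{key} eventually applies. Its part (i) and (\ref{triv}) give $t_0\le C/\sqrt\ep$. Then $\ep t_0\to0$, and its part (ii) gives
\[
|E_m|\ge C_0^{-m}\quad\text{for some }1\le m\le C/\sqrt\ep .
\]

Eventually the support has $2m$ distinct points $z_l=e^{i\theta_l}$, each a zero of $\Xi$ of order at least two. By Proposition \ref{crude}, $\Xi$ is holomorphic in $z=e^{i\theta}$ and bounded by $C$ on $\varrho^{-1}\le|z|\le\varrho$, where $\varrho=c/\sqrt\ep$. Each factor $(z-z_l)^2/z$ has modulus at least $\varrho/2$ on the two boundary circles, and at most $4$ on the unit circle. The maximum principle, applied to $\Xi$ divided by these factors, gives $|\Xi(\theta)|\le C(8/\varrho)^{2m}$. Its $m$th Fourier coefficient then satisfies $(\alpha\sqrt\ep/C_0)^m\le C(C\sqrt\ep)^{2m}$, which is false for small $\ep$.
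\end{proof}

In the rest of the section, $\ep=0$, $G=G_\alpha$ and $x=\alpha^2t$. All $E_m$ vanish, and the data are $K$-bounded uniformly for $\alpha\le1$.

\begin{proposition}\label{low}
For every $r\ge1$ there are $x_r,C_r>0$ such that, for $\alpha^2\le\xi\le x_r$,
\[
\sum_{j\le\xi/\alpha^2}\bigl|[u^j](G_\alpha-e^{u^2})\bigr|\,r^j\le C_r\xi .
\]
\end{proposition}
\begin{proof}
Work in the algebra of series truncated at degree $\xi/\alpha^2$, with the norm $\sum|[u^j]\cdot|\,\varrho^j$, where $\varrho\le r$. Let $\Psi=\ln G-u^2$, and assume for the moment that $\|\Psi\|\le1$. Then $\|G^{\pm1}\|\le C_r$, and the coefficient of each $x^l$ in $g$ has norm at most $\|G\|$. So there is $\tau=\tau(r)\in(0,1)$ such that, for $x\le\tau$,
\[
\Phi=e^{u^2}\Psi+e^{u^2}(2u^2-t+\gamma)+\sum_{l\ge1}x^le^{u^2}\Psi_l,\qquad\|\Psi_l\|\le(2\tau)^{-l}.
\]
For small $x_r$, Proposition \ref{crude} shows that $x>\tau$ contributes $O(e^{-\tau/(8\alpha^2)})$ to the norm of $\sum E_mu^m$. Over $x\le\tau$ we have
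\[
\int\pi_m=1+O(\alpha^2),\qquad\int t\pi_m=(m+1)(1+O(\alpha^2)),\qquad\int x^l\pi_m\le C\xi\tau^{l-1}.
\]
Moreover $\gamma=1+O(\alpha^2)$ and $[u^m](2u^2-m)e^{u^2}=0$. The equations $E_m=0$ therefore give $\|e^{u^2}\Psi\|\le C_r\xi$, and so $\|\Psi\|\le C_r\xi\le1/2$. Since $\|\Psi\|$ is continuous in $\varrho$ and vanishes at $\varrho=0$, this bound holds up to $\varrho=r$.
\end{proof}

\begin{proposition}\label{sad}
There is no sequence $\alpha\to0$ along which the $G_\alpha$ are entire and converge to $e^{u^2}$ locally uniformly in $\mathbb C$.
\end{proposition}
\begin{proof}
Suppose there is one, and write $s=u^2$. By (\ref{int}), $g$ converges locally uniformly in $\mathbb C^2$ to
\[
g_0(s,x)=e^s+x\int_0^1e^{s\tau^2}B_1(x(1-\tau))\,d\tau .
\]
Fix a large $L$ and put $x=e^{w-L}$. If $|x|\le Le^{-L}$, the first term dominates for $\Re s\ge-L+2\ln L$, so $g_0$ has no zeros there. For $|w|\le2$, $|s|\le2L$ and $\Re s\le-L/2$,
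\[
g_0=e^s+\tfrac{\sqrt\pi}2x(-s)^{-1/2}\bigl(1+O(e^{-L/3})\bigr).
\]
The zeros in this region are thus simple and of the form $s_n(w)=-S(w+n\pi i)+O(e^{-L/3})$, with $n$ odd. Here $S(z)$ solves $S-\frac12\ln S=L-\ln\frac{\sqrt\pi}2-z$. It is real for real $z$, and $(\ln S)'=-1/(S-\frac12)$. So $|S|$ increases with $|\Im z|$, and $(\ln S)''\sim-L^{-2}$ for bounded $z$. Consequently, for real $|w|\le1$, the disc $|s|\le(1+L^{-2})|s_1|$ contains only the conjugate zeros $s_{\pm1}$. For small $\alpha$ the same is true of $g$, whose zeros we denote in the same way.

Take $m=2p$ with $\alpha^2m\to e^{-L}$, and substitute $t=me^w$. For $|w|\le1$, subtracting the two logarithmic singularities gives
\[
[s^p]\Phi=-\frac1p\sum_{n=\pm1}(e^{s_n}+o(1))s_n^{-p}+O\bigl(p\,|s_1|^{-p}(1+L^{-2})^{-p}\bigr),
\]
where the $o(1)$ terms are holomorphic in $w$. The contribution of $s_1$ to $E_m$ is a Laplace integral with nonzero amplitude and exponent $p\Omega(w)$, where
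\[
\Omega(w)=2(w-e^w+1)-\ln s_1(w).
\]
On $[-1,1]$, $\Re\Omega$ is strictly concave and has its maximum at a point $w_1=O(1/L)$. There $\Omega'(w_1)=O(L^{-2})$. Hence there is a nondegenerate saddle $w_*=w_1+O(L^{-2})$ with $\Re\Omega(w_*)=\Re\Omega(w_1)+O(L^{-4})$. Moving the path to the horizontal line through $w_*$ gives a contribution $z_p$ with $|z_p|\asymp p^{-1}e^{p\Re\Omega(w_*)}$.

Since $L^{-4}\ll L^{-2}$, the error term above contributes $o(|z_p|)$. So does the range $|w|>1$, $w\le\ln L$. There $w-e^w+1\le-1/e$, and Cauchy's estimate applies on $|s|=L-2\ln L$, while $|s_1|\sim L$. By Proposition \ref{crude}, the range $w>\ln L$ contributes at most $(Ce^{-L/4})^m$. Thus $E_{2p}=2\Re z_p+o(|z_p|)$.

The same holds for $p+1$, and $z_{p+1}/z_p=e^{2w_*}/s_1(w_*)+o(1)$. Modulo $\pi$, the argument of this number has absolute value $(1+o(1))\pi/L$ as $L\to\infty$. So $E_{2p}$ and $E_{2p+2}$ cannot both vanish, a contradiction.
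\end{proof}

The following statement will exclude the limiting equation that arises as $\alpha\to0$.

\begin{proposition}\label{zer}
There is no sequence of numbers $L\to\infty$ and $\omega\ge c>0$, entire functions $f$, and smooth functions $\beta$ with all of the following properties.
\begin{itemize}
\item[(i)] $|f(0)|=1$, and $\ln|f(z)|\le\Re z+(\frac34+o(1))(\Re z)^2/L$ for $|\Re z|\le L^{2/3}$.
\item[(ii)] $\Re\beta(0)=0$, and $\beta'\to\frac12$ and $\beta''=O(1/L)$ uniformly on compact subsets of $\mathbb R$.
\item[(iii)] For each $S\ge2$, eventually every smooth $\chi$ supported in $[-S,S]$ satisfies
\[
\int_{\Re z=-S}\int\chi(s)e^{-\omega(L+s)z}\frac{f'(z)}{f(z)-e^{\beta(s)}}\,ds\,dz=0 .
\]
\end{itemize}
\end{proposition}
\begin{proof}
Write $f(z)=e^{z-\vartheta(z)}$ locally. Consider a point with $\Re z$ bounded and $\Re\vartheta\le2$. By (i), $e^{-\vartheta}$ is bounded on the disc of radius $\sqrt L$ around it. Hence $\vartheta$ is holomorphic on a disc of radius $c\sqrt L$, with $\vartheta^{(n)}=O(L^{-n/2})$ for $n\ge1$. The function $\Re\vartheta+(\Re z)^2/L$ is nonnegative and its second derivatives are $O(1/L)$. So at the center,
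\begin{equation}\label{grad}
|\vartheta'|\le C\sqrt D/L,\qquad D=1+L|\Re\vartheta| .
\end{equation}

Consider the solutions of $f(z)=e^{\beta(s)}$ with $\Re z\ge-S$ and $\Re(z-\beta(s))\le1$ for some $|s|\le S$. By the above, they are simple, lie at least a distance one apart, and extend to smooth branches $z_l(s)$ on $[-S,S]$. Put $S_l(s)=(L+s)(z_l-\beta)$. Let $D_l$ be the value of $D$ at $z_l$, which by (\ref{grad}) changes only by a bounded factor with $s$. From $z_l'=\beta'/(1-\vartheta')$ and (i),
\[
S_l'=z_l-\beta+O(\sqrt{D_l}),\qquad S_l''=O(1),\qquad\Re S_l\ge-s^2/4-o(1).
\]
Since $|f(0)|=1$, some branch near the origin has $\Re S_l(0)=O(1)$. Fix a large interval, and choose a branch $z_0$ and a point $s_0$ that minimize $\Re S_l(s)+s^2$ there to within $\min\{1,1/\omega\}$. Then $s_0$ is bounded and away from the endpoints, and $D_0=O(1)$.

Put $s=s_0+y/\sqrt\omega$ and $\phi_l(y)=\omega(S_l-S_0)$. For bounded $y$, near-minimality and $S_0''=O(1)$ give $\Re\phi_l\ge-C$. Also $\Re\phi_l\ge\omega(cD_l-C)$. Hence $|e^{-\phi_l}|\le Ce^{-cD_l}$. Since $\phi_l''=O(1)$, two integrations by parts against the linear part of $\phi_l$ give, for $\chi\in C_c^\infty(\mathbb R)$,
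\begin{equation}\label{term}
\Bigl|\int\chi e^{-\phi_l}dy\Bigr|\le\frac{Ce^{-cD_l}}{1+|\phi_l'(0)|^2}\le\frac{Ce^{-cD_l/2}}{1+|z_l(s_0)-z_0(s_0)|^2}.
\end{equation}

Apply (iii) to $\sqrt\omega\,\chi(y)e^{\omega(L+s)z_0(s)}$, split by a fixed fine partition of unity in $s$. On each piece, move the line to a contour in $\frac14\le\Re(z-\beta)\le\frac34$ that keeps a fixed distance from the branches and has bounded length per unit height. A factor $e^{\eta z^2}$ with $\eta\downarrow0$ justifies the shift. On the new contour, $f'/(f-e^\beta)$ and two of its $s$-derivatives are bounded. Two integrations by parts in $s$ bound the integral over it by $C(\omega L)^3e^{-\omega L/5}$. By (\ref{term}), the branches with $\Re(z_l-\beta)\ge\frac15$ contribute $o(1)$ in total, so it does not matter which of them are crossed. The residues therefore give
\begin{equation}\label{res}
\sum_l\int\chi(y)e^{-\phi_l(y)}dy\to0 .
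\end{equation}

By (\ref{term}), only the branches at bounded distance from $z_0$ matter in the limit. They are $z_n=z_0+2\pi in+o(1)$, $n\in\mathbb Z$. Along a subsequence, $-L\vartheta''(z_0)\to\kappa$. Evaluating (i) at $z_0+L^{1/4}\zeta$ gives $\Re(\kappa\zeta^2)\le\frac32(\Re\zeta)^2$ for all $\zeta\in\mathbb C$. So either $\kappa=0$ or $0<\Re\kappa\le\frac32$, and in particular $\kappa\ne2$. Taylor expansion of $\vartheta$ gives
\[
S_n'-S_0'\to2\pi in(1-\kappa/2),\qquad\Re(S_n-S_0)(s_0)=2\pi^2n^2\Re\kappa+O(|n|)+o(1).
\]

If $\omega\to\infty$, every term with $n\ne0$ tends to zero by the first bound in (\ref{term}). Then (\ref{res}) says that $\int\chi=0$ for all $\chi$, which is absurd. If $\omega\to\omega_0<\infty$, then along a subsequence (\ref{res}) says that
\[
\sum_{n\in\mathbb Z}A_ne^{-2\pi in\sqrt{\omega_0}(1-\kappa/2)y}=0
\]
as a distribution, where $A_n=\lim e^{-\phi_n(0)}$ is bounded and $A_0=1$. For $\kappa=0$ this contradicts the uniqueness of Fourier series. For $\Re\kappa>0$ the $A_n$ have Gaussian decay. The sum is then entire, so it vanishes for all complex $y$, and the same contradiction follows.
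\end{proof}

\begin{proposition}\label{pol}
For all small $\alpha>0$, $G_\alpha$ is not entire. The set of $\alpha>0$ for which it is entire has zero logarithmic capacity.
\end{proposition}
\begin{proof}
Suppose that $G_\alpha$ is entire along a sequence $\alpha\to0$. By Proposition \ref{low}, its coefficients converge to those of $e^{u^2}$. By Proposition \ref{sad} and Vitali's theorem, there is $r\ge1$ with $\max_{|u|\le r}|G_\alpha|\to\infty$ along a subsequence.

Let $J=\lfloor x_{2r}/\alpha^2\rfloor$. Write $G=U+T$, where $U$ contains the terms of degree at most $J$, and write $g=g_U+g_T$ accordingly. By Proposition \ref{low}, $g_U/B_0\to1$ as $x\to\infty$, uniformly in $\alpha$ and $|u|\le2r$. Also $g_U\to g_0(u^2,x)$ as $\alpha\to0$, for $|u|<2r$. Let $\varrho\le r$ be the radius at which $T$ has maximum modulus one. Let $M_\alpha(\xi)$ be its maximum modulus on $|u|=\varrho e^{\alpha^2\xi}$. Then $\ln M_\alpha$ is convex with slope at least $x_{2r}$. On that circle, (\ref{int}) and the Schwarz lemma give
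\begin{equation}\label{gT}
|g_T-T|\le M_\alpha(\xi)\,(B_J(x)-1),
\end{equation}
and $B_J(x)\to1$ for fixed $x$.

\emph{Growth of $T$.} Fix a large $x$, and choose $\xi$ with $M_\alpha(\xi)=B_0(x)/4$. This $\xi$ is bounded as $\alpha\to0$. By (\ref{gT}) and the monotonicity of $b_J$, condition (\ref{H1}) holds for small $\alpha$, with radius $\varrho e^{\alpha^2\xi}$ and $t_1=x/\alpha^2$. Since all $E_m$ vanish, Proposition \ref{key}, with $K\ge2r$, shows that (\ref{H2}) fails. So $M_\alpha(\xi+c_0)\le3B_0(C_0x)$ by (\ref{gT}). By induction in steps of $c_0$, the functions $\ln M_\alpha$ are locally bounded on $[0,\infty)$. A subsequence converges to a convex function $\Lambda$ with
\[
\Lambda(0)=0,\qquad\Lambda'\ge x_{2r},\qquad\Lambda(\xi+c_0)\le C(1+\Lambda(\xi)).
\]
By convexity, $\Lambda'\le C(1+\Lambda)$.

\emph{The limiting equation.} Fix $\xi>0$. Choose $u_\alpha$ with $|u_\alpha|=\varrho$ and $|T(u_\alpha e^{\alpha^2\xi})|=M_\alpha(\xi)$. Along a subsequence, $u_\alpha\to u_*$, and $T(u_\alpha e^{\alpha^2\zeta})$ converges to an entire function $F(\zeta)$. It satisfies $\ln|F(\zeta)|\le\Lambda(\max\{\Re\zeta,0\})$, with equality at $\zeta=\xi$. Put $g_*(x)=g_0(u_*^2,x)$. By Proposition \ref{bes}(c), $g_*/B_0\to1$ as $x\to\infty$ in the sector, uniformly in $|u_*|\le r$.

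Let $\chi\in C_c^\infty((x_*,\infty))$, with $x_*$ large and independent of $\xi$. We pass to the limit in $\sum_m\chi(\alpha^2m)u_\alpha^mE_m=0$. By Proposition \ref{crude}, we may restrict to $t\in[\delta m,m/\delta]$. There $|A|\le1/2$ for $|u|\le\varrho$, and the $x$-derivatives of $A$ are bounded by (\ref{int}). The part of $\Phi$ other than $e^{u^2}\ln(1+A)$ is negligible, by Cauchy's estimate on $|u|=2r$. Put $u=u_\alpha e^{i\alpha^2p}$ and $t=m+s\sqrt m$. As in Step 4 of Proposition \ref{key}, two summations by parts give a dominating function $Ce^{-s^2/4}/(1+p^2)$. In the limit,
\[
\int\!\!\int\chi(x)e^{-ixp}\ln\frac{g_*(x)+F(ip)}{B_0(x)}\,dx\,dp=0 .
\]
Replacing $\chi$ by $x\chi$ and integrating by parts in $p$ gives
\begin{equation}\label{lim}
\int_{\Re\zeta=0}\int\chi(x)e^{-x\zeta}\frac{F'(\zeta)}{F(\zeta)+g_*(x)}\,dx\,d\zeta=0 .
\end{equation}
The line may be moved to the right as long as $|F|\le|g_*|/2$ on the support of $\chi$.

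\emph{The contradiction.} For small $\eta>0$, let $\xi$ minimize $\Lambda(\xi)^{-1/2}+\eta\xi$ on $[1,\infty)$. As $\eta\to0$, both $\xi$ and $L=\Lambda(\xi)$ tend to infinity. With $\nu=2\eta L^{3/2}$, minimality gives
\[
\Lambda(\xi+z/\nu)\le L\bigl(1-z/(2L)\bigr)^{-2}\qquad(z\text{ real},\ |z|\le L^{2/3},\ \xi+z/\nu\ge1).
\]
The right side also exceeds $\Lambda(1)$. It follows that $\nu=\Lambda'(\xi)\le CL$, and that $f(z)=e^{-L}F(\xi+z/\nu)$ satisfies (i) of Proposition \ref{zer}. Choose $x_0\sim L^2/4$ with $|g_*(x_0)|=e^L$, and put
\[
x=x_0(1+s/L),\qquad\beta(s)=\ln(-g_*(x))-L,\qquad\omega=x_0/(\nu L)\ge c .
\]
Then (ii) follows from Proposition \ref{bes}(c) and Cauchy's estimates, and (iii) is (\ref{lim}). This contradicts Proposition \ref{zer} and proves the first assertion.

\emph{Other values of $\alpha$.} We use the Brelot--Cartan theorem \cite[Sec.~3.4]{Ransford}. It says that if subharmonic functions on a domain are locally uniformly bounded above, then the upper semicontinuous regularization of their upper limit is subharmonic and equals that limit outside a polar set. Polar sets are the sets of zero logarithmic capacity. Apply this to $j^{-1}\ln|a_j(\alpha)|\le\ln K$, on a connected neighborhood of a compact interval that contains a small $\alpha$, as given by Proposition \ref{rec}(a). By the first assertion, the regularization is not identically $-\infty$. So it equals $-\infty$ only on a polar set, and the same is true of the upper limit. That limit is $-\infty$ exactly when $G_\alpha$ is entire. Countably many such intervals cover $(0,\infty)$.
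\end{proof}

Proposition \ref{pol} is part (c), so the theorem is proved.

\section{Asymptotic behavior}\label{ab}
Under a peak power constraint, $\mathbf H\mathbf X$ may lie anywhere in a filled ellipse with semi-axes $r_m\le r_p$. The question in \cite{DBK} concerns the size of the optimal support as $r_m\uparrow r_p$.

\begin{corollary}
Fix $0<r_p\le\sqrt2$. As $r_m\uparrow r_p$, the support of the optimal peak-limited input has $\Omega((r_p-r_m)^{-1/2})$ points. If $r_p\notin\mathcal E$, in particular if $r_p\le R_0$, it has $\Theta((r_p-r_m)^{-1/2})$ points.
\end{corollary}
\begin{proof}
For $r_p\le\sqrt2$, the optimal input is supported on the boundary of the ellipse \cite[Thm.~1]{DBK}. That result rests on the maximum principle and not on the bound discussed in Section \ref{mr}. Apply the theorem with $R=r_m$, $\lambda=r_p/r_m$ and $R_*=r_p$.
\end{proof}

The series $G_\alpha$ also gives the power allocation to first order.

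\begin{corollary}
For every fixed $R>0$, as $\lambda\downarrow1$, the optimal constant envelope input satisfies
\[
\mathbb E[X_1^2]-\mathbb E[X_2^2]=\bigl(2a_2(R/\sqrt2)+R^4/4+o(1)\bigr)(\lambda-1).
\]
\end{corollary}
\begin{proof}
The left side equals $R^2\int\cos2\theta\,d\mu^*$, and $d\mu^*/d\tilde\mu^*$ is proportional to $\exp(\frac14(\lambda^2-1)R^2\cos2\theta)$. By Proposition \ref{opt}, $q_2=(2a_2(R/\sqrt2)+o(1))(\lambda-1)/R^2$ and $q_4\to0$. Expanding the exponential gives the result.
\end{proof}

By Proposition \ref{low}, the coefficient tends to $2$ as $R\to0$. This agrees with the water-filling difference $1-\lambda^{-2}\sim2(\lambda-1)$.

\section{Conclusion}\label{cc}
For the $2\times2$ Gaussian channel with a constant envelope input, the optimal support grows at least as fast as $(\lambda-1)^{-1/2}$ when the condition number $\lambda$ tends to one. This order is exact for all small radii, and for all radii outside a set $\mathcal E$ of zero logarithmic capacity. The constant in the upper bound comes from compactness and is not explicit. It remains open whether $\mathcal E$ is empty and whether $\sqrt{\lambda-1}\,N(R,\lambda)$ converges. A complete proof of finiteness for every $R$ and every $\lambda>1$ is not given here.

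\begin{thebibliography}{99}
\bibitem{Smith} J. G. Smith, ``The information capacity of amplitude- and variance-constrained scalar Gaussian channels,'' \emph{Inf. Control}, vol. 18, pp. 203--219, 1971.
\bibitem{SB} S. Shamai and I. Bar-David, ``The capacity of average and peak-power-limited quadrature Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 41, pp. 1060--1071, 1995.
\bibitem{RCvec} B. Rassouli and B. Clerckx, ``On the capacity of vector Gaussian channels with bounded inputs,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, pp. 6884--6903, 2016.
\bibitem{Wyner} A. D. Wyner, ``Bounds on communication with polyphase coding,'' \emph{Bell Syst. Tech. J.}, vol. 45, pp. 523--559, 1966.
\bibitem{DYPS} A. Dytso, S. Yagli, H. V. Poor, and S. Shamai, ``The capacity achieving distribution for the amplitude constrained additive Gaussian channel: An upper bound on the number of mass points,'' \emph{IEEE Trans. Inf. Theory}, vol. 66, pp. 2006--2022, 2020.
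\bibitem{WBD} H. Wang, L. Barletta, and A. Dytso, ``An improved lower bound on cardinality of support of the amplitude-constrained AWGN channel,'' preprint, 2025.
\bibitem{FBD} I M. T. H. Firdaus, L. Barletta, and A. Dytso, ``An $A^{4/3}$ lower bound on the support cardinality of the amplitude-constrained AWGN channel,'' arXiv:2612.01667, 2026.
\bibitem{Li} L. Li, ``Support asymptotics of the capacity-achieving input distribution for the amplitude-constrained Gaussian channel via heat flow,'' arXiv:2612.10235, 2026.
\bibitem{Fan} L. Fan, J. Zou, J. Gao, and J. Wang, ``Support transitions and the high-amplitude counting law for the peak-constrained scalar Gaussian channel,'' arXiv:2612.08808, 2026.
\bibitem{RC} B. Rassouli and B. Clerckx, ``Constant envelope signaling in MIMO channels,'' arXiv:1605.03779, 2016.
\bibitem{DBK} A. Dytso, L. Barletta, and G. Kramer, ``On $2\times2$ MIMO Gaussian channels with a small discrete-time peak-power constraint,'' arXiv:2401.17084, 2024.
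\bibitem{Hayman} W. K. Hayman, ``The local growth of power series: A survey of the Wiman--Valiron method,'' \emph{Canad. Math. Bull.}, vol. 17, pp. 317--358, 1974.
\bibitem{CHK} T. H. Chan, S. Hranilovic, and F. R. Kschischang, ``Capacity-achieving probability measure for conditionally Gaussian channels with bounded inputs,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, pp. 2073--2088, 2005.
\bibitem{Amos} D. E. Amos, ``Computation of modified Bessel functions and their ratios,'' \emph{Math. Comp.}, vol. 28, pp. 239--251, 1974.
\bibitem{Ransford} T. Ransford, \emph{Potential Theory in the Complex Plane}. Cambridge Univ. Press, 1995.
\end{thebibliography}
\end{document}
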